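# Direct Sample Averages or Replay? The Sample Complexity of Pricing and Staffing a Heavy-Tailed Multiserver Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many customers must be observed, on one trajectory that is never reset, to select an $\varepsilon$-optimal price and staffing level from $m$ candidates. The queue has Poisson arrivals and nonpreemptive first-come first-served service. Service requirements have a bounded moment of order $\alpha$, and every candidate remains stable after losing $k-1$ servers. We assume $\gamma:=1+k(\alpha-1)>2$; for $\gamma<2$ the steady-state cost can be infinite.

If requirements may depend on the history of the current busy period, the minimax sample complexity is of order $m\varepsilon^{-\max\{2,\,\alpha/(\alpha-1),\,\gamma/(\gamma-2)\}}$. Ranking direct sample averages of realized cost attains it. If requirements are independent and identically distributed, the order is $m\varepsilon^{-2}+\varepsilon^{-\max\{2,\,\alpha/(\alpha-1),\,\alpha/(\gamma-2)\}}$. The improvement comes from replaying observed requirements in new orders. Upper and lower bounds match without logarithmic factors.

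The proofs rest on two queueing results. The first bounds moments of the cost of a multiserver busy period. The second shows that the mean sojourn time in $M/G/s$ is Lipschitz in a weighted Wasserstein distance, and identifies the optimal weight exponent.

## 1. Introduction

A provider who cannot stop a queue has a simple way to compare controls: operate each one and divide realized cost by elapsed time. Nozohour Yazdi and Zhao [1] develop this direct sample-average approximation (SAA) and embed it in a Top-$K$ search. They verify their hypotheses for an $M/M/1$ model. Their nonpreemptive lognormal $M/G/s$ experiment needs far longer runs, and they leave its analysis under polynomial moment conditions open.

That experiment raises a more basic question. Is slow learning forced by the heavy-tailed queue, or is it a weakness of direct ranking? The answer depends on whether the learner can rely on independence of the service requirements.

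Suppose that $k$ servers must be blocked to overload the system. An expensive congestion episode then requires $k$ long jobs at about the same time. Direct SAA has to wait for such coincidences. A learner who knows that requirements are independent can observe long jobs separately and assemble the coincidences offline. We call this *replay*. Without independence, waiting is unavoidable.

To state the result, put
$$
\gamma=1+k(\alpha-1),\qquad
\theta_D=\max\Big\{2,\frac{\alpha}{\alpha-1},\frac{\gamma}{\gamma-2}\Big\},\qquad
\theta_I=\max\Big\{2,\frac{\alpha}{\alpha-1},\frac{\alpha}{\gamma-2}\Big\}.
$$
At fixed confidence, the number of arrivals needed to select among $m$ actions has order
$$
\boxed{\;m\,\varepsilon^{-\theta_D}\ \text{ (history-dependent service)},\qquad
m\,\varepsilon^{-2}+\varepsilon^{-\theta_I}\ \text{ (independent service)}.\;}
$$
With finite variance and one spare server, these orders are $m\varepsilon^{-3}$ and $m\varepsilon^{-2}$.

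There are four contributions.

(i) We prove both sample complexities, with lower bounds against all adaptive procedures (Theorem 4.1).

(ii) We give an error rate for direct SAA on fixed-arrival-count blocks with inherited states and nonpreemptive staffing changes (Theorem 4.5). This supplies the estimation guarantee that is missing for the lognormal experiment in [1].

(iii) We prove a Lipschitz bound for the mean sojourn time of $M/G/s$ as a function of the service law. Its weight exponent cannot be reduced (Theorem 4.7 and Remark 4.11).

(iv) We show that direct SAA is polynomially less accurate than replay on fixed Pareto queues, so the separation is not only a worst-case effect (Theorem 4.12 and Section 5).

### 1.1 Related literature and positioning

The closest work is [1], which proves conditional upper bounds and no lower bounds. GOLiQ [2] and LiQUAR [3] obtain regret bounds for light-tailed single-server queues. Chen, Hong, and Liu [4] pool observations across pricing policies in birth–death models and obtain nearly matching regret bounds. Their gain concerns the number of policies and uses a product-form stationary law. Here no such formula exists, and model knowledge also changes the exponent of $\varepsilon$. Tu and Recht [5] separate model-based from model-free methods in linear control through the dependence on dimension.

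The effect of spare servers on stationary moments is due to Scheller-Wolf and coauthors [6–8]. Foss and Korshunov [9] proved the corresponding principle of several big jumps. Our drift functions adapt the moment recursion of [6–8], and our overload construction follows the mechanism of [9]. Neither the stationary moment condition nor that mechanism is new. Multiserver cycle moments were studied by Thorisson [10], and heavy-tailed cycle costs in $M/G/1$ by Blanchet, Glynn, and Yang [11], among others.

Breuer [12] proves weak continuity of $M/G/s$ in the service law. Dong, Light, and Tong [13] derive Wasserstein perturbation bounds for multiserver queues from a geometric contraction estimate. Our bound needs only polynomial moments and covers infinite variance. It starts from the pathwise derivative of infinitesimal perturbation analysis [14].

The statistical tools are standard: empirical input laws [15, 16], median elimination [17], change-of-measure lower bounds [18], U-statistics [19], and empirical Wasserstein estimates [20]. The exponent $\alpha/(\alpha-1)$ is familiar from heavy-tailed bandits [21]. To our knowledge, the two minimax orders and the sharp sensitivity bound are new.

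Section 2 gives the model and Section 3 the procedures. Section 4 contains all proofs. Section 5 works out examples, and Section 6 discusses scope.

## 2. Persistent Multiserver Control and Sample Complexity

Fix parameters
$$
1\le k\le\bar s,\quad \alpha>1+1/k,\quad 0<\eta<1,\quad \Lambda\ge\bar s,\quad M\ge2,\quad \bar p<\infty,\quad 0<\delta<1/2,
$$
with $k$ and $\bar s$ integers. Unless stated otherwise, positive constants $c,C$ depend only on these parameters. We also use
$$
\nu=\min\{2,\alpha,\gamma/2\},\qquad \beta=\max\{1,\,2-(k-1)(\alpha-1)\}.
$$
Then $\alpha-\beta=\min\{\alpha-1,\gamma-2\}$, $\theta_D=\nu/(\nu-1)$, and $\theta_I=\max\{2,\alpha/(\alpha-\beta)\}$.

The action set $\mathcal A$ has $m\ge2$ elements. Action $a$ has a known staffing level $s_a\in\{k,\dots,\bar s\}$, price $p_a\in[0,\bar p]$, and fixed cost rate $h_a\in\mathbb R$. While $a$ is in force, arrivals are Poisson with unknown rate $\lambda_a>0$.

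The system starts empty and is never reset. The first waiting customer enters service whenever the number $B$ in service is below $s_a$. Services are never interrupted. Each arrival pays $p_a$, and cost accrues at rate $Q+h_a+(B-s_a)^+$, where $Q$ is the number in the system. Taking $h_a=s_a$ gives the staffing model of [1].

A customer's requirement $S\ge0$ is drawn on arrival and is hidden until completion. Write $d_a=s_a-k+1$. We assume
$$
\lambda_a\le\Lambda,\qquad \lambda_a\,\mathbb E[S\mid\text{past}]\le d_a-\eta,\qquad \mathbb E[S^\alpha\mid\text{past}]\le M. \tag{1}
$$
We consider two classes of models satisfying (1).

- In $\mathcal I$, requirements are i.i.d. with one unknown law $F$.
- In $\mathcal D\supset\mathcal I$, the conditional law of a requirement is an unknown function of the current action and the history of the current busy period. That history consists of the arrival times so far, measured from the start of the period, and the earlier requirements.

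For example, $\mathcal D$ allows a customer's requirement to depend on that customer's delay.

Under a fixed action, a *cycle* is an empty period followed by a busy period. Cycles are i.i.d. in both classes. Let $\tau$ be the length of a busy period, $N$ its number of customers, and $Y$ their total sojourn time. The objective is the long-run cost rate
$$
f(a)=\lambda_a(w_a-p_a)+h_a,\qquad w_a=\mathbb EY/\mathbb EN .
$$
In $\mathcal I$ we write $w_a=w_{s_a}(\lambda_a,F)$ for this mean sojourn time.

A procedure observes all arrivals, service starts, and completions. It may randomize and may change actions at any time. For a class $\mathcal C$, let $n^*_{\mathcal C}(\varepsilon)$ be the least $n$ with the following property. For every known cost vector $(h_a)$, some procedure stops by the $n$th arrival and returns $\hat a$ such that
$$
\mathbb P\{f(\hat a)\le\min_af(a)+\varepsilon\}\ge1-\delta\qquad\text{for every model in }\mathcal C .
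$$

## 3. Direct and Replay Learning

Both methods use median elimination [17], which is a Top-$K$ rule that retains half of the active set.

**Step 1.** Make every action active and set $t=1$.

**Step 2.** Evaluate each active action from fresh operation, to accuracy $e_t=\varepsilon/(4t^2)$ and with error probability $\delta_t=\delta/(12t^2)$.

**Step 3.** Retain the better half, rounded up. If one action remains, return it. Otherwise increase $t$ and go to Step 2.

**Direct evaluation.** Operate $a$ for $l$ complete cycles and divide total cost by total time. Actions change only when the queue has emptied by itself.

**Replay evaluation.** Before the search, operate any action until the busy period containing customer $l_0$ ends. Let $\hat F$ be the empirical law of the first $l_0$ requirements. To evaluate $a$, observe $l$ interarrival times under $a$ and let $\hat\lambda_a$ be the reciprocal of their mean. Return
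$$
\hat\lambda_a\{w_{s_a}(\hat\lambda_a,\hat F)-p_a\}+h_a,
$$
or $+\infty$ if the fitted queue is unstable. This value can be computed offline, to any accuracy, by simulating with resampled requirements.

Sample sizes are chosen in Section 4. The boundary case $\alpha=2\beta$ uses a modification given in Section 4.4.

## 4. Theoretical Guarantees

**Theorem 4.1 (Minimax sample complexity).** *There are constants $c,C,\varepsilon_0>0$ such that, for every action set as above and every $\varepsilon\le\varepsilon_0$,*
$$
c\,m\varepsilon^{-\theta_D}\le n^*_{\mathcal D}(\varepsilon)\le C\,m\varepsilon^{-\theta_D},
$$
$$
c\,(m\varepsilon^{-2}+\varepsilon^{-\theta_I})\le n^*_{\mathcal I}(\varepsilon)\le C\,(m\varepsilon^{-2}+\varepsilon^{-\theta_I}).
$$
*The upper bound on $\mathcal D$ is attained by direct evaluation.*

Sections 4.1 and 4.2 prove the upper bound on $\mathcal D$. Sections 4.3 and 4.4 prove the upper bound on $\mathcal I$. Section 4.5 proves the lower bounds.

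### 4.1 Polynomial drift and busy-period moments

Fix an action and drop its subscript. Let $V_1\ge\dots\ge V_s$ be the $s$ largest remaining sojourn times of the customers present, padded with zeros. Put $W=V_s$ and $V_0=\infty$.

A new customer starts service when fewer than $s$ earlier customers remain, and so waits $W$. An arrival with requirement $x$ therefore replaces $W$ by $W+x$, after which the vector is sorted. Between arrivals, positive coordinates decrease at unit rate. This is the Kiefer–Wolfowitz recursion, and the description remains valid with extra jobs in service inherited from an earlier action. The recursion is monotone in the initial vector and in the requirements.

For a function $H$ of the state, let $\Delta H$ be its jump at an arrival. Let $\mathcal LH$ be its derivative between arrivals plus $\lambda\mathbb E[\Delta H\mid\text{past}]$. Then
$$
H(V(t))=H(V(0))+\int_0^t\mathcal LH\,du+Z^H(t),
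$$
where the compensated jump sum $Z^H$ is a local martingale. We use two standard facts for a stopping time $\sigma$.

- If $H,g\ge0$ and $\mathcal LH\le K-g$ before $\sigma$, with $K\ge0$, localization gives $\mathbb E\int_0^\sigma g\,dt\le\mathbb EH(V(0))+K\mathbb E\sigma$. The last term is absent when $K=0$.
- Since $1\le\nu\le2$, the Burkholder–Davis–Gundy inequality gives, for any compensated jump sum $Z$,
$$
\mathbb E|Z(\sigma)|^\nu\le C\,\mathbb E\sum_{t\le\sigma}|\Delta Z(t)|^\nu. \tag{2}
$$

In drift calculations, expectations over $S$ are conditional on the past. Define
$$
\gamma_j=1+j(\alpha-1),\qquad \Phi_{j,q}(v)=\sum_{i=j}^sv_i^q,\qquad \chi(y)=1-e^{-2\Lambda y}.
$$
If a quantity $y>0$ decreases at unit rate and jumps only at arrivals, then
$$
\mathcal L\chi(y)\le(-2\Lambda+\lambda)e^{-2\Lambda y}\le-\Lambda e^{-2\Lambda y}. \tag{3}
$$

**Lemma 4.2 (Drift functions).** *Assume (1).*

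*(a) There is a function $G$ with $0\le G(v)\le Cv_1$, $0\le\Delta G\le CS$, and $\mathcal LG\le-1$ for $v\ne0$.*

*(b) For $u\in\{1,\nu\}$ there is a positive linear combination $H_u$ of the functions $\Phi_{j,\gamma_j/u}$, $1\le j\le k$, such that*
$$
\mathcal LH_u\le C-\sum_{j=1}^kv_j^{\gamma_j/u-1}.
$$
*Moreover, $\mathbb E|\Delta H_\nu|^\nu\le C\big(1+\sum_{j\le k}v_j^{\gamma_j-1}\big)$.*

*Proof.* (a) Let $g(0)=0$ and $g'(y)=\min\{1,y/b\}$. We have
$$
g(W+S)-g(W)\le Sg'(W)+S\min\{1,S/b\}.
$$
Also $g'(W)\le s^{-1}\sum_ig'(v_i)$ and $\lambda\mathbb ES\le s-\eta$. For a large constant $b$, the moment bound in (1) therefore gives
$$
\mathcal L\sum_ig(v_i)\le-\frac\eta sg'(v_1)+\frac\eta{2s}.
$$
Take $G=(2s/\eta)\sum_ig(v_i)+(2e^{2\Lambda b}/\Lambda)\chi(v_1)$. The first term has drift at most $-1$ when $v_1\ge b$, and at most $1$ otherwise. By (3), the second has negative drift, which is at most $-2$ when $0<v_1<b$.

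(b) Let $q\ge1$ and $y=\min\{S,v_{j-1}\}$. Among the $s-j+1$ smallest coordinates, an arrival replaces $W$ by $\min\{W+S,v_{j-1}\}$. Hence, for any $\zeta>0$,
$$
0\le\Delta\Phi_{j,q}\le(W+y)^q-W^q\le q(1+\zeta)W^{q-1}S+C_\zeta\,y^q. \tag{4}
$$
For $q>1$, the derivative between arrivals is $-q\sum_{i\ge j}v_i^{q-1}$. When $j\le k$, this sum has at least $d$ terms, each at least $W^{q-1}$. Since $\lambda\mathbb ES\le d-\eta$, a small $\zeta$ gives
$$
\mathcal L\Phi_{j,q}\le-c\,v_j^{q-1}+C+C\,\mathbb E\min\{S,v_{j-1}\}^q. \tag{5}
$$
For $q=1$, (5) holds trivially with the convention $0^0=1$.

Put $q_j=\gamma_j/u$. Then $\mathbb ES^{q_1}\le C$. For $j\ge2$ we have $q_j-q_{j-1}+1\le\alpha$, so
$$
\mathbb E\min\{S,v_{j-1}\}^{q_j}\le v_{j-1}^{q_{j-1}-1}\,\mathbb ES^{q_j-q_{j-1}+1}\le Cv_{j-1}^{q_{j-1}-1}. \tag{6}
$$
Thus the positive term at level $j$ is dominated by a multiple of the negative term at level $j-1$. Choosing the coefficients in the order $j=k,\dots,1$ proves the drift bound.

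For the jump bound, raise (4) with $q=\gamma_j/\nu$ to the power $\nu$. Then use $\mathbb ES^\nu\le C$, the inequality $W^{\gamma_j-\nu}\le1+v_j^{\gamma_j-1}$, and (6) with $u=1$. ∎

**Proposition 4.3 (Busy-period moments).** *Under (1),*
$$
\mathbb E[\tau^\nu+N^\nu+Y^\nu]\le C.
$$
*In stationarity,*
$$
\mathbb EV_j^{\,j(\alpha-1)}\le C\lambda\qquad(1\le j\le k). \tag{7}
$$
*The bound (7) needs only $\alpha>1$.*

*Proof.* A busy period starts from $(S_1,0,\dots,0)$. Hence $\mathbb EH_1(V(0))$, $\mathbb EH_\nu(V(0))^\nu$, and $\mathbb EG(V(0))^\nu$ are bounded. The drift bounds for $G$ and $H_1$, which do not use $\gamma>2$, give
$$
\mathbb E\tau\le C,\qquad \mathbb E\int_0^\tau\sum_{j\le k}V_j^{\gamma_j-1}\,dt\le C. \tag{8}
$$
Dividing by the mean cycle length, which is at least $1/\lambda$, proves (7).

Since $\gamma/\nu\ge2$, we have $W\le1+V_k^{\gamma/\nu-1}$. Lemma 4.2 then gives the pathwise bounds
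$$
\tau\le G(V(0))+Z^G(\tau),\qquad \int_0^\tau W\,dt\le C\tau+H_\nu(V(0))+Z^{H_\nu}(\tau).
$$
By (2), the jump bounds, and (8), both left sides have bounded $\nu$th moments.

Finally, $N-1$ and $Y-S_1$ are sums over later arrivals of the jumps $1$ and $W+S$. Their compensators are at most $C\int_0^\tau(1+W)\,dt$. Their compensated parts have bounded $\nu$th moments by (2) and (8), because $\nu\le\min\{\alpha,\gamma-1\}$. ∎

### 4.2 Guarantees for direct SAA

**Lemma 4.4 (Halving; cf. [17]).** *Let $g:\mathcal A\to\mathbb R$. Suppose that, for all small $e$ and all $\delta'\in(0,1)$, an evaluation estimates $g(a)$ within $e$ with conditional probability at least $1-\delta'$. Suppose it uses at most $Ce^{-\theta}(\delta')^{-C}$ arrivals in conditional expectation. Then the search returns an $\varepsilon$-minimizer of $g$ with probability at least $1-\delta/2$, and uses at most $Cm\varepsilon^{-\theta}$ arrivals in expectation.*

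*Proof.* Consider round $t$. By Markov's inequality, with probability at least $1-3\delta_t$ the best active action is estimated within $e_t$ and fewer than half of the estimates err by more than $e_t$. On this event the best active value rises by at most $2e_t$. Now $\sum2e_t<\varepsilon$ and $\sum3\delta_t<\delta/2$. Round $t$ has at most $4m2^{-t}$ actions, so the expected total is at most $Cm\varepsilon^{-\theta}\sum_t2^{-t}t^C$. ∎

Stopping at $4/\delta$ times the bound on the expectation gives a deterministic budget and adds at most $\delta/4$ to the error probability.

*Proof of the upper bound on $\mathcal D$.* Let $T$ be a cycle length. The cycle cost minus $f(a)T$ equals
$$
X=Y-pN-(w-p)\lambda T.
$$
Here $\lambda T$ is $\lambda\tau$ plus a unit exponential, and $\mathbb E\lambda T=\mathbb EN\ge1$. Thus $\mathbb EX=0$, and $X$ and $\lambda T$ have bounded $\nu$th moments.

The estimation error from $l$ cycles is $\lambda\sum X_i/\sum\lambda T_i$. A centered i.i.d. sum with bounded $\nu$th moments has $\nu$th absolute moment at most $Cl$, by the von Bahr–Esseen inequality. Applying this to both sums gives
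$$
\mathbb P\{|\hat f(a)-f(a)|>e\}\le Cl^{1-\nu}e^{-\nu}\qquad(e\le1).
$$
Take $l=\lceil C(e^{-\nu}/\delta')^{1/(\nu-1)}\rceil$. Since $\mathbb EN\le C$, Lemma 4.4 applies with $\theta=\theta_D$. ∎

The same rate holds for the sampling scheme of [1], which does not wait for the queue to empty. A *block* holds one action for a prescribed number of arrivals. Both are chosen at the start of the block from past observations.

**Theorem 4.5 (Blocks with inherited states).** *For each $J$ there is a constant $K$, depending also on the fixed parameters, with the following property. For every model in $\mathcal D$ and every schedule of at most $J$ blocks, with probability at least $1-\delta$,*
$$
|\hat f(a)-f(a)|\le K\,n_a^{-1/\theta_D}
$$
*after every block and for every sampled action $a$. Here $n_a$ counts the arrivals so far under $a$, and $\hat f(a)$ is the cumulative cost under $a$ divided by the cumulative time under $a$.*

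*Proof.* Call a family of variables *tight* if it is bounded in probability uniformly over models and block lengths. Condition on the full past at the start of a block of $n$ arrivals. Suppose the inherited number of customers and unfinished work are both at most $z$. Extend the block indefinitely under its action.

By Lemma 4.2(a), the time $\tau_0$ until the system is first empty and the number $N_0$ of arrivals by then have means at most $Cz$. The area $Y_0=\int_0^{\tau_0}Q\,dt\le(z+N_0)\tau_0$ is therefore tight. It also bounds the charge $\int(B-s)^+dt$.

The later cycles $(N_i,Y_i)$ are i.i.d. Let $R\ge0$ index the segment containing the $n$th arrival. Summing over the arrival that starts this cycle gives
$$
\mathbb P\{R\ge1,\ N_R+Y_R>y\}\le\sum_{j\ge1}\mathbb P\{N\ge j,\ N+Y>y\}\le Cy^{1-\nu}.
$$
Hence $N_R+Y_R$ is tight, and so is the state passed to the next block. The block's holding and extra staffing cost $A$ satisfies
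$$
|A-nw|\le C(Y_0+N_0+Y_R+N_R)+\max_{r\le n}\Big|\sum_{i=1}^r(Y_i-wN_i)\Big|.
$$
By Doob's inequality and Proposition 4.3, $n^{-1/\nu}|A-nw|$ is tight.

The block duration $T$ has a Gamma$(n,\lambda)$ law. So $n^{-1/2}|\lambda T-n|$ and $n/(\lambda T)$ are tight. Induction over the $J$ blocks removes the restriction on the inherited state. Now sum $A$ and $T$ over the blocks of $a$ and use
$$
\hat f(a)-f(a)=\lambda\,\frac{(A-n_aw)+(w-p)(n_a-\lambda T)}{\lambda T}.
$$
Since $1-1/\nu=1/\theta_D\le1/2$, the claim follows. ∎

### 4.3 Sensitivity to the service law

We first bound the delay that extra work for one customer causes to all others. Bounding it through the remaining busy period would fail, because in stationarity that period can have infinite mean when $\alpha<2$. We follow one server instead.

**Lemma 4.6 (Marginal delay).** *Let $(\lambda,F^+)$ satisfy (1). Customers arrive at rate $\lambda$ to an empty system. Their requirements are independent, with laws stochastically smaller than $F^+$. Let $W^{(j)}$ be the wait of customer $j$, and put*
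$$
\psi_i(x)=\mathbb E\Big[\sum_{j\le n}W^{(j)}\,\Big|\,S_i=x\Big].
$$
*Then $\psi_i$ is Lipschitz, and $0\le\psi_i'(x)\le C(1+x)^{\beta-1}$ almost everywhere, uniformly in $i$ and $n$.*

*Proof.* Label the workload coordinates as servers, and route each arrival to a server of least workload. Let customer $i$ arrive at time $0$ with requirement $x>0$, and tag its server. Break later ties against the tagged server. Let $v_*$ be the tagged workload and $\sigma\ge x$ the first time it reaches zero.

Each $W^{(j)}$ is nondecreasing and 1-Lipschitz in $x$. Almost surely, a small enough increase in $x$ changes no routing decision among the first $n$ customers. It delays exactly the customers routed to the tagged server before $\sigma$, each by the amount of the increase. By bounded convergence, the right derivative of $\psi_i$ is at most the expected number of such customers. We count those arriving before and after time $x$ separately.

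*Idling of the tagged server.* Define
$$
G_*=\Phi_{k,1}+d\,(v_*-W-b)^++(de^{2\Lambda b}/\Lambda)\chi(v_*).
$$
An arrival raises the first term by at most $S$. It raises the second by at most $d(S-b)^+$, because $W$ cannot fall at an arrival and the tagged server receives a job only when $v_*=W$. Neither term increases between arrivals, and the third term has negative drift by (3).

While $v_*>0$, one of the three terms contributes at most $-d$:

- If $W>0$, the first term decreases at rate $d$ between arrivals.
- If $W=0$ and $v_*>b$, the second term decreases at rate $d$ between arrivals.
- If $v_*\le b$, the third term has drift at most $-d$.

For a large constant $b$, it follows that
$$
\mathcal LG_*\le-d+(d-\eta)+d\Lambda\,\mathbb E(S-b)^+\le-\eta/2.
$$
Applying this from time $x$ gives
$$
\mathbb E(\sigma-x)\le C\{1+\mathbb Ev_*(x)+\mathbb EV_k(x)\}. \tag{9}
$$

*Comparison queues.* Extend the arrival stream into the infinite past, omit customer $i$, and increase the other requirements so that they have law $F^+$. Let $\bar V$ be the resulting stationary vector with $s$ servers. Monotonicity gives $V_k(t)\le\bar V_k(t)+x$ for $t\ge0$.

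If $k\ge2$, let $\tilde V$ be the stationary vector with $s-1$ servers and the same input. If $k=1$, put $\tilde V_0=\infty$. For $k\ge2$, the vector $(\infty,\tilde V)$ obeys the $s$-server recursion. By monotonicity, every customer leaves no later with $s$ servers than with $s-1$. Since the coordinates are ordered remaining sojourn times, $\bar V_j\le\tilde V_j$ for $j<s$.

Just after time $0$ we therefore have
$$
V(0)\le(\infty,V_1(0-),\dots,V_{s-1}(0-))\le(\infty,\tilde V(0)),
$$
and the order between $V$ and $(\infty,\tilde V)$ persists. Thus, for all $k$,
$$
W(t)\le V_k(t)\le\min\{\tilde V_{k-1}(t),\ \bar V_k(t)+x\}. \tag{10}
$$
Let $\xi=\mathbb E\min\{\tilde V_{k-1},x\}$. For $k\ge2$, the pair $(s-1,k-1)$ has the same $d$, so (7) applies to it and gives $\xi\le C(1+x)^{\beta-1}$. For $k=1$ this bound is immediate.

*Counting.* A customer routed to the tagged server at time $t<x$ sees $W\ge x-t$. By (10), the expected number of these customers is at most
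$$
\lambda\int_0^x\mathbb P\{\tilde V_{k-1}\ge x-t\}\,dt=\lambda\xi .
$$
The workload $v_*(x)$ equals $W(0-)$ plus their requirements. Also $\mathbb E\bar V_k\le C$ by (7), since $k(\alpha-1)>1$. Hence $\mathbb Ev_*(x)\le C(1+\xi)$, and (10) gives $\mathbb EV_k(x)\le C+\xi$. By (9), the expected number of arrivals in $(x,\sigma]$ is at most $C(1+\xi)$. ∎

Define the weighted Wasserstein distance
$$
D_\beta(F,F')=\int_0^\infty(1+x)^{\beta-1}|F(x)-F'(x)|\,dx .
$$

**Theorem 4.7 (Lipschitz stability of $M/G/s$).** *If $(\lambda,F)$ and $(\lambda',F')$ satisfy (1), then*
$$
|w_s(\lambda,F)-w_s(\lambda',F')|\le C\{|\lambda-\lambda'|+D_\beta(F,F')\}.
$$

*Proof.* The mean requirements differ by at most $D_\beta(F,F')$, so it suffices to compare mean waits.

First let $\lambda=\lambda'$, and suppose both laws are stochastically smaller than a law $F^+$ satisfying (1) with parameters $\eta/2$ and $2M$. Start empty, and change the laws of the first $n$ requirements from $F$ to $F'$ one at a time. By Lemma 4.6, each change alters the expected total wait by
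$$
\Big|\int\psi_i\,d(F-F')\Big|\le\int\psi_i'(x)|F(x)-F'(x)|\,dx\le CD_\beta(F,F').
$$
Divide by $n$ and let $n\to\infty$. Mean waits from an empty start increase to their stationary values, which proves the bound in this case.

For general $F,F'$, divide the segment $(1-t)F+tF'$ into short steps. The maximum of two consecutive tail functions defines an admissible $F^+$. The distance $D_\beta$ is additive along the segment, so the bounds sum.

For different rates, add zero-length jobs to raise both rates to $\Lambda$. This leaves the workload processes, and hence the stationary mean waits, unchanged. The new tail functions are $(\lambda/\Lambda)(1-F)$ and $(\lambda'/\Lambda)(1-F')$. Since $\beta<\alpha$, their distance is at most $D_\beta(F,F')+C|\lambda-\lambda'|$. ∎

### 4.4 Guarantees for replay

**Lemma 4.8 (Empirical input error).** *If $\hat F$ is the empirical law of $l\ge2$ requirements, then $\mathbb ED_\beta(\hat F,F)\le Cl^{-1/\theta_I}$. An extra factor $\sqrt{\log l}$ is allowed when $\alpha=2\beta$.*

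*Proof.* Write $\bar F=1-F$. We have $\mathbb E|\hat F(x)-F(x)|\le\min\{2\bar F(x),\sqrt{\bar F(x)/l}\}$ and $\int(1+x)^{\alpha-1}\bar F(x)\,dx\le C$. The range $x>l^{1/\alpha}$ contributes at most $Cl^{\beta/\alpha-1}$. By Cauchy–Schwarz, the remaining range contributes at most
$$
Cl^{-1/2}\Big(\int_0^{l^{1/\alpha}}(1+x)^{2\beta-\alpha-1}dx\Big)^{1/2}.
$$
Evaluating the integral proves the claim. ∎

*Proof of the upper bound on $\mathcal I$.* Suppose first that $\alpha\ne2\beta$. Take $l_0=\lceil C\varepsilon^{-\theta_I}\rceil$. The initial phase lasts at most $l_0$ cycles, so it uses at most $Cl_0$ arrivals in expectation.

By Markov's inequality, with probability at least $1-\delta/4$,
$$
\int x^\alpha d\hat F\le8M/\delta,\qquad D_\beta(\hat F,F)\le c\varepsilon,
$$
where $c$ can be made small through the choice of $l_0$. Condition on such an $\hat F$. For small $\varepsilon$ and all $\lambda$ within a constant distance of $\lambda_a$, the pair $(\lambda,\hat F)$ satisfies (1) with parameters $2\Lambda$, $\eta/2$, and $8M/\delta$.

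Theorem 4.7 now shows that
$$
g(a):=\lambda_a\{w_{s_a}(\lambda_a,\hat F)-p_a\}+h_a
$$
is within $\varepsilon/4$ of $f(a)$ for all $a$ simultaneously. It also shows that a replay evaluation is within $C|\hat\lambda_a-\lambda_a|$ of $g(a)$ whenever $|\hat\lambda_a-\lambda_a|$ is small. Chebyshev's inequality gives $\mathbb P\{|\hat\lambda_a-\lambda_a|>e\}\le C/(le^2)$ for $e\le1$. Apply Lemma 4.4 to $g$ with $\theta=2$ and accuracy $\varepsilon/2$, and truncate the total budget as before.

*The boundary $\alpha=2\beta$.* This means either $(k,\alpha)=(1,4)$, or $k\ge2$ and $\alpha=2$. Except when $k=\alpha=2$, we then have $\theta_D=2$, and direct evaluation gives the required bound.

Let $k=\alpha=2$, so that $\beta=1$. Here we replay without replacement. For each evaluation, start from an empty system, observe $l$ fresh interarrival times and requirements, and finish the last busy period. Put $r=\lceil\sqrt l\,\rceil$.

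Let $\varphi(x_1,\dots,x_r)$ be the expected average wait when $r$ customers with these requirements arrive in random order, at rate $\hat\lambda$, to an empty system. Let $U$ be the average of $\varphi$ over all $r$-subsets of the data. Estimate $f(a)$ by $\hat\lambda(U+\bar S-p)+h$, where $\bar S$ is the sample mean. Condition on a value of $\hat\lambda$ close to $\lambda$; the requirements are independent of $\hat\lambda$.

To bound the bias, couple the empty start with one in which the first customer finds the stationary state. The two queues agree once the second has emptied. By (5), $\mathcal L\Phi_{2,2}\le C-cW$. Together with Lemma 4.2(a), this bounds the expected total wait until that time by
$$
C\,\mathbb E[1+S^2+V_1+V_2^2]\le C,
$$
where the last step uses (7). So $U$ estimates the stationary mean wait with bias at most $C/r$.

To bound the variance, let $\varsigma_j^2$ be the variance of the $j$th canonical component in Hoeffding's decomposition of $\varphi$. Then $\operatorname{Var}\varphi=\sum_j\binom rj\varsigma_j^2$, and
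$$
\operatorname{Var}U=\sum_{j\ge1}\binom rj^2\binom lj^{-1}\varsigma_j^2\le\frac{r^2\varsigma_1^2}{l}+\frac{r^2}{l^2}\operatorname{Var}\varphi .
$$
We have $\mathbb E[\varphi\mid S_1=x]=r^{-2}\sum_{i\le r}\psi_i(x)$. By Lemma 4.6 this function is $(C/r)$-Lipschitz, so $r^2\varsigma_1^2\le C$. Also $\operatorname{Var}\varphi\le\mathbb EV_2^2\le C$ by Jensen's inequality and monotonicity.

The mean squared error of $U$ is therefore at most $C/l$. By Theorem 4.7, the evaluation errs by more than $e$ with probability at most $C/(le^2)$. Lemma 4.4 gives the bound $Cm\varepsilon^{-2}$. ∎

### 4.5 Lower bounds

Fix $s$, $\lambda$, and constants $b,\mu>0$ with $\lambda\mu>s-k$. For large $x$, put $\ell=\lfloor\lambda x/8\rfloor$. A *group* consists of $3\ell$ consecutive customers, numbered from $1$, with arrival times $t_j$. Call it *regular* if
$$
|t_j-t_1-j/\lambda|\le\zeta\ell\quad(j\le3\ell),\qquad
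\sum_{i=\ell+1}^j\min\{S_i,b\}\ge(j-\ell)\mu-\zeta\ell\quad(\ell<j\le3\ell).
$$

**Lemma 4.9 ($k$ long jobs versus $k-1$).** *There are $c_0,\zeta>0$, depending on $s,\lambda,b,\mu$, such that the following hold in a regular group for all large $x$.*

*(a) If at least $k$ of the first $\ell$ requirements are at least $x$, then $W^{(j)}\ge c_0x$ for $2\ell<j\le3\ell$.*

*(b) Suppose $\lambda<d$, the first customer finds the system empty, and all but at most $k-1$ requirements equal $1$. Then $W^{(3\ell)}\le c_0x/2$.*

*Proof.* (a) For small $\zeta$ we have $t_j\le t_1+x/2$. If customer $j$ starts at or after $t_1+x$, its wait is at least $x/2$.

Otherwise, $k$ long jobs are in service from the start of customer $\ell+1$ to the start of customer $j$. This forces $s>k$. Customers $\ell+1,\dots,j$ use at most $s-k$ servers, and all but at most $s$ of them have finished when $j$ starts. Therefore
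$$
(s-k)(t_j+W^{(j)}-t_\ell)\ge(j-\ell)\mu-\zeta\ell-sb .
$$
Since $t_j-t_\ell\le(j-\ell)/\lambda+2\zeta\ell$ and $\mu>(s-k)/\lambda$, the claim follows. One value of $c_0$ works for all small $\zeta$.

(b) Suppose the last customer waits. Let $t_i$ be the beginning of the current interval in which all servers are busy. Until the last customer starts, at least $d$ servers work on unit jobs, and at most $s+3\ell-i$ such jobs are available. Thus
$$
d(t_{3\ell}-t_i+W^{(3\ell)})\le s+3\ell-i.
$$
Regularity and $\lambda<d$ give $W^{(3\ell)}\le s+2\zeta\ell$. Now decrease $\zeta$. ∎

Let $F_x$ put mass $x^{-\alpha}$ at $x$ and the remaining mass at $1$. Call a job of size $x$ *long*. Put $\lambda^\circ=d-(1+\eta)/2$, so that $s-k<\lambda^\circ<d-\eta$. For large $x$, the pair $(\lambda^\circ,F_x)$ satisfies (1). We use two modifications, both of which preserve (1).

- The *full* modification changes every long job to a unit job.
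- The *selective* modification changes a long job to a unit job exactly when at least $k-1$ of the preceding $\ell-1$ customers belong to its busy period and remained long.

The selective rule depends only on the current busy period, so it defines a model in $\mathcal D$.

**Lemma 4.10 (Cost gaps).** *At rate $\lambda^\circ$ and for large $x$, the selective modification lowers $w$ by at least $cx^{2-\gamma}$. The full modification lowers it by at least $cx^{\beta-\alpha}$.*

*Proof.* Couple the original and modified queues from an empty start. No sojourn time increases. For any group, take $b=\mu=1$ and consider three independent events:

1. Its first customer finds the original queue empty.
2. It is regular. This depends only on its interarrival times, since all requirements are at least $1$.
3. It originally has exactly $k$ long jobs, all among the first $\ell$.

The first event has probability at least $1/\mathbb EN\ge c$, by comparison with stationarity. The second has probability tending to one. The third has probability at least $c(\ell x^{-\alpha})^k\ge cx^{1-\gamma}$, because $\ell x^{-\alpha}\to0$.

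On the intersection, either modification leaves at most $k-1$ long jobs. For the selective rule, the reason is that a surviving long job keeps the busy period open beyond $t_\ell$. By Lemma 4.9, the wait of the last customer falls by at least $c_0x/2$.

So every customer with index at least $3\ell$ gains at least $cx^{2-\gamma}$ in expectation. Averaging over customers and using the renewal–reward theorem gives the same gain in $w$. The full modification also lowers $\mathbb ES$ by $(x-1)x^{-\alpha}$. Finally, $\beta-\alpha=\max\{1-\alpha,2-\gamma\}$. ∎

**Remark 4.11 (The weight is sharp).** The $D_{\beta'}$ distance between $F_x$ and the unit law has order $x^{\beta'-\alpha}$ for any $\beta'>0$. By Lemma 4.10, Theorem 4.7 fails if $\beta$ is replaced by any $\beta'<\beta$.

*Proof of the lower bounds in Theorem 4.1.* Consider a successful procedure with budget $n$. We first record a reduction.

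Suppose $(h_a)$ is chosen so that all actions tie in a base model $P_0$. Suppose also that, in a model $P_a$, action $a$ beats every other action by more than $\varepsilon$. Let $\mathrm{TV}_a$ be the total variation distance between the observations under $P_0$ and $P_a$. Then $1-\delta\le P_0(\hat a=a)+\mathrm{TV}_a$. Averaging over $a$ gives
$$
\frac1m\sum_a\mathrm{TV}_a\ge\frac12-\delta. \tag{11}
$$

*The term $m\varepsilon^{-2}$, for both classes.* Use unit requirements. The function $\lambda\mapsto\lambda w_s(\lambda)$ is strictly greater than $\lambda$. By (7), it is $\lambda+o(\lambda)$ as $\lambda\downarrow0$. Hence it is not affine on $(0,1-\eta]$.

There are thus three rates in this interval on which $\lambda(w_s(\lambda)-p)$ has oscillation at least $c$, whatever the value of $p$. Subdivide the interval between the extremal two into $\lfloor c/(2\varepsilon)\rfloor$ equal parts. For each action this yields rates $\lambda_a,\lambda_a'\ge c$ with $|\lambda_a-\lambda'_a|\le C\varepsilon$, such that $\lambda_a'$ lowers the cost by at least $2\varepsilon$.

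Let $P_0$ use the rates $\lambda_a$, and let $P_a$ change only the rate of $a$ to $\lambda'_a$. Let $n_a$ count arrivals under $a$. The point-process likelihood formula gives
$$
\mathrm{KL}(P_0\|P_a)=\frac{\mathbb E_0n_a}{\lambda_a}\Big(\lambda_a\log\frac{\lambda_a}{\lambda'_a}-\lambda_a+\lambda'_a\Big)\le C\varepsilon^2\,\mathbb E_0n_a.
$$
By the Pinsker and Jensen inequalities, the left side of (11) is at most $C\varepsilon\sqrt{n/m}$. Hence $n\ge cm\varepsilon^{-2}$.

*The remaining terms for $\mathcal D$.* In $P_0$, each action has its rate $\lambda^\circ$ and requirements are i.i.d. $F_x$. In $P_a$, apply one of the two modifications to the customers who arrive under $a$.

The experiments can be coupled until the first job is altered. So $\mathrm{TV}_a$ is at most the $P_0$-expected number of alterable jobs that arrive under $a$ among the first $n$. Each job arrives under only one action. Under $P_0$, the requirements are i.i.d. whatever the procedure does.

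For the full modification, this gives $\sum_a\mathrm{TV}_a\le nx^{-\alpha}$. The cost gap is at least $cx^{1-\alpha}$. Taking $x=c\varepsilon^{-1/(\alpha-1)}$ in (11) gives $n\ge cm\varepsilon^{-\alpha/(\alpha-1)}$.

For the selective modification, an alterable job is long and has $k-1$ long jobs among its last $\bar sx$ predecessors. Hence
$$
\sum_a\mathrm{TV}_a\le nx^{-\alpha}(\bar sx^{1-\alpha})^{k-1}\le Cnx^{-\gamma}.
$$
The cost gap is at least $cx^{2-\gamma}$. Taking $x=c\varepsilon^{-1/(\gamma-2)}$ gives $n\ge cm\varepsilon^{-\gamma/(\gamma-2)}$.

*The remaining term for $\mathcal I$.* Give one action $a$ its rate $\lambda^\circ$, and give all others a small constant rate $\lambda_0$. Change the common law from $F_x$ to the unit law. By Lemma 4.10, $f(a)$ falls by at least $3\Delta$, where $\Delta=cx^{\beta-\alpha}$. By Theorem 4.7, every other cost falls by at most $C\lambda_0x^{\beta-\alpha}$, which is at most $\Delta$ for small $\lambda_0$.

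Choose the fixed costs so that, under $F_x$, every other action beats $a$ by exactly $\Delta$. Under the unit law, $a$ then beats all others by at least $\Delta$. Choose $x$ so that $\Delta=2\varepsilon$. A successful procedure distinguishes the two laws, and their experiments agree until the first long job. Thus $nx^{-\alpha}\ge1-2\delta$, and $n\ge c\varepsilon^{-\alpha/(\alpha-\beta)}$. ∎

The last result concerns the direct estimator on one fixed queue. Its constants may depend on that queue.

**Theorem 4.12 (Direct SAA on a fixed $M/G/s$ queue).** *Consider a stable $M/G/s$ queue with finite stationary mean wait and $\lambda\mathbb ES>s-k$. Suppose $\mathbb P(S\ge x)\ge cx^{-\alpha}$ for large $x$. Let $\hat f_n$ be the direct estimate over the first $n$ arrivals from an empty start. Then, for some $c'>0$,*
$$
\liminf_{n\to\infty}\mathbb P\{|\hat f_n-f|>c'n^{-(\gamma-2)/\gamma}\}\ge\tfrac38 .
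$$

*Proof.* Choose $b$ so that $\mu=\mathbb E\min\{S,b\}$ satisfies $\lambda\mu>s-k$. Let $x=\kappa n^{1/\gamma}$, and form $R=\lfloor n/(6\ell)\rfloor$ disjoint groups among the first $n/2$ customers. Call a group *marked* if at least $k$ of its first $\ell$ requirements are at least $x$. This has probability $\pi\ge cx^{1-\gamma}$. For small $\kappa$ we have $R\pi\ge4$.

Choose a group uniformly and resample its first $\ell$ requirements conditionally on its being marked. Being marked is an increasing event. By Harris's inequality and Strassen's theorem, the resampling can be coupled so that no requirement decreases.

The new input has density $Z/(R\pi)$ relative to the old one, where $Z\sim\mathrm{Bin}(R,\pi)$ counts the marked groups. The total variation distance is therefore at most $\frac12(R\pi)^{-1/2}\le\frac14$.

The chosen group is regular with probability tending to one. By Lemma 4.9(a), each of its last $\ell$ customers then waits at least $c_0x$ in the new system. In the old system, their total sojourn time has expectation $O(x)$.

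Let $t_j$ now denote the $j$th arrival time of the run. The accumulated area is $\sum_j\min\{W^{(j)}+S_j,\ t_n-t_j\}$, and no term decreases. With probability tending to one, $t_n-t_j\ge c_0x$ for all $j\le n/2$, and $t_n\le2n/\lambda$. The estimate then rises by at least $cx^2/n>2c'n^{-(\gamma-2)/\gamma}$.

So, with probability tending to one, at least one of the two estimates has the stated error. Their error probabilities differ by at most $1/4$, which proves the claim. ∎

## 5. Examples

**The two exponents.** The following values come from Theorem 4.1.

| Spare servers $k-1$ | Moment $\alpha$ | History-dependent service | Independent service |
|---|---|---|---|
| 0 | 3 | $m\varepsilon^{-3}$ | $m\varepsilon^{-2}+\varepsilon^{-3}$ |
| 0 | 4 | $m\varepsilon^{-2}$ | $m\varepsilon^{-2}$ |
| 1 | 7/4 | $m\varepsilon^{-5}$ | $m\varepsilon^{-2}+\varepsilon^{-7/2}$ |
| 1 | 2 | $m\varepsilon^{-3}$ | $m\varepsilon^{-2}$ |
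| 1 | 5/2 | $m\varepsilon^{-2}$ | $m\varepsilon^{-2}$ |
| 2 | 3/2 | $m\varepsilon^{-5}$ | $m\varepsilon^{-2}+\varepsilon^{-3}$ |
| 2 | 2 | $m\varepsilon^{-2}$ | $m\varepsilon^{-2}$ |

**A fixed Pareto queue.** Take two servers, $\lambda\mathbb ES<1$, and $\mathbb P(S>x)=x^{-2}$ for $x\ge1$. By Theorem 4.12, the direct error exceeds $c'n^{-1/3}$ with probability bounded away from zero. Theorem 4.7 and Lemma 4.8 apply with every $\alpha\in(3/2,2)$. Replay from the same run therefore has error $O_P(n^{-1/2+\zeta})$ for every $\zeta>0$.

**The lognormal benchmark of [1].** There $s\ge4$, $\lambda<6.46$, and $\mathbb ES=1/1.75$. Condition (1) holds with $k=1$, $\alpha=4$, and $\eta=0.3$. A fixed Top-$K$ hierarchy uses boundedly many blocks. By Theorem 4.5, each stagewise estimation error is $O_P(n^{-1/2})$, where $n$ is the stage's per-action arrival target. The master-grid consistency result of [1] therefore applies whenever its guardian margins are positive. We do not certify those margins.

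## 6. Discussion

**When direct ranking is enough.** We have $\theta_D=2$ exactly when $\alpha\ge\max\{2,1+3/k\}$. In this range, direct ranking is optimal up to constants even if independence is known. Lognormal service lies in this range, so its slow stabilization does not reflect a worse asymptotic exponent.

**Two benefits of independence.** When $\theta_D>2$, independence lets the learner pay for the service tail once instead of once per action. It also lowers the exponent of $\varepsilon$ exactly when $k\ge2$ and $\gamma<\min\{4,2\alpha\}$. The second benefit cannot occur in a single-server queue.

**Limitations.** The results concern terminal selection at fixed confidence, with Poisson arrivals and a supplied set of stable actions. Constants depend on $\bar s$ and $\eta$, so heavy-traffic and many-server limits are not covered. The prescribed sample sizes use the class parameters, and offline computation is not charged. The lower bounds treat the rates $\lambda_a$ as unrelated; a structured demand curve could reduce the factor $m$.

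## 7. Conclusion

The exponents governing the sample complexity of pricing and staffing a persistent multiserver queue are determined by the service moment, the number of spare servers, and whether requirements are independent. Direct sample averages are minimax optimal when service may react to the history of the busy period. Under independence, replay can evaluate congestion episodes that have not been observed, and Theorem 4.1 gives the exact order of the saving.
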